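# A Short Proof of the Recovery Guarantee for Expander-based GAME

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $\Phi\in\mathbb R^{M\times N}$ be the normalized adjacency matrix of an expander graph, and let $y=\Phi x^*+\mu$ with $x^*$ a $k$-sparse vector. Jafarpour, Cevher and Schapire showed that their e-GAME algorithm efficiently finds a $k$-sparse $\hat x$ with $\|\hat x-x^*\|_1=O(\|\mu\|_1)$. We give a short proof of this theorem, including its running time, from the definition of expansion. The main step enlarges the support of $x^*$ until every remaining column has little weight on its neighborhood. Two triangle inequalities then replace the usual decomposition of the error into sorted blocks. The proof needs no minimax theorem or Bregman divergences. It also improves the constants and allows any expansion loss $\epsilon<1/4$ in place of $\epsilon<1/6$.

## I. INTRODUCTION

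In expander-based compressive sensing, a sparse signal is measured with the adjacency matrix of a bipartite graph whose small sets have nearly as many neighbors as possible. The aim is to recover the signal with an $\ell_1$ error proportional to the $\ell_1$ norm of the noise.

Known decoders are of two kinds. *Combinatorial decoders*, such as that of [4], update a sparse estimate locally, and their analyses ask for strong expansion. For example, the median iteration in [3, Ch. 13] uses sets of size $3k$ and $\epsilon<1/12$. *Geometric decoders* solve a convex program. They rest on a stability inequality of Berinde, Gilbert, Indyk, Karloff and Strauss [2], which uses sets of size $2k$ and $\epsilon<1/6$.

The e-GAME algorithm of Jafarpour, Cevher and Schapire [1] is of the second kind. Its guarantee [1, Theorem V.1 and Corollary V.1] is derived from the minimax theorem, an imported regret bound, an inductive lemma on bisection, and two theorems of [2]. The later account of GAME in [5] also imports the regret bound. The stability inequality is proved, in [2] and in the textbook [3], by sorting the error vector, cutting it into blocks, counting edges between blocks, and charging each block to its predecessor.

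This paper proves the guarantee without invoking any of these results. There are three simplifications.

- A greedy enlargement of the support gives a bound for each outside column separately, so there is no sorting, blocking or charging.
- The game is analyzed by one telescoping sum, with no reference to its value.
- A single residual bound covers radii on both sides of $\|x^*\|_1$. This shortens the bisection argument. It also closes a gap in [1], where the last radius is assumed to be at least $\|x^*\|_1$.

Several ingredients have earlier sources. Enlarging a set by the nodes that overlap heavily with its neighborhood is a device from the decoding of expander codes; see Feldman et al. [8] and, for the iterated form, Viderman [9], [10]. Those results, transferred by Dimakis, Smarandache and Vontobel [11], already give essentially the threshold $1/4$ for noiseless basis pursuit. Here the device is applied directly to the noisy real inequality, with no dual witness. The telescoping sum is Zinkevich's [6], and playing best responses against a low-regret player follows Freund and Schapire [7]. Our proof of the isometry property is the collision count of [2], written with level sets.

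## II. PRELIMINARIES

We write $\|\cdot\|$ for the $\ell_1$ norm, $\|\cdot\|_2$ for the Euclidean norm, and $a_+=\max\{a,0\}$. The vector $z_W$ agrees with $z$ on $W$ and vanishes elsewhere. The map $\operatorname{clip}$ moves each coordinate to the nearest point of $[-1,1]$. Given $\Phi\in\mathbb R^{M\times N}$ with $M<N$, and $y\in\mathbb R^M$, put
$$\Delta(\tau)=\{x\in\mathbb R^N:\|x\|\le\tau\},\qquad R(x)=\|\Phi x-y\|.$$

The vector $\mathcal H_k(b)$ keeps $k$ entries of $b$ of largest magnitude. It is a nearest $k$-sparse vector to $b$, so every $k$-sparse $x^*$ satisfies
$$\|\mathcal H_k(b)-x^*\|\le\|\mathcal H_k(b)-b\|+\|b-x^*\|\le2\|b-x^*\|.\tag{1}$$

## III. SPARSE APPROXIMATION BY THE GAME ALGORITHM

In this section $\Phi$ is arbitrary. Algorithm 1 approximately minimizes $R$ over $\Delta(\tau)$.

> **Algorithm 1: GAME [1]**
>
> **Inputs:** $\Phi$, $y$, $\tau$, $T$, $\eta$.
>
> 1. Set $P^1=0\in\mathbb R^M$. For $t=1,\dots,T$, do steps 2 and 3.
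> 2. Let $\xi^t=-\Phi^\top P^t$, choose $i$ maximizing $|\xi^t_i|$, and set $x^t=\tau\operatorname{sign}(\xi_i^t)\,e_i$.
> 3. Let $r^t=\Phi x^t-y$ and $P^{t+1}=\operatorname{clip}(P^t+\eta r^t)$.
> 4. Output $\bar x=\frac1T\sum_t x^t$.

Let $G>0$ be an upper bound for $\|\Phi x-y\|_2$ on $\Delta(\tau)$, and take $\eta=\sqrt{M/T}/G$.

**Lemma III.1.** *However the vectors $x^t\in\Delta(\tau)$ are chosen in step 2,*
$$R(\bar x)\le\frac1T\sum_{t=1}^T\langle P^t,r^t\rangle+G\sqrt{M/T}.$$

*Proof:* Let $P=\operatorname{sign}(\Phi\bar x-y)$, so that $R(\bar x)=\frac1T\sum_t\langle P,r^t\rangle$. Clipping does not increase the distance to $P$. Hence
$$\|P^{t+1}-P\|_2^2\le\|P^t-P\|_2^2-2\eta\langle P-P^t,r^t\rangle+\eta^2G^2.\tag{2}$$
Summing over $t$ and using $\|P^1-P\|_2^2\le M$ gives
$$\frac1T\sum_t\langle P-P^t,r^t\rangle\le\frac{M}{2\eta T}+\frac{\eta G^2}2=G\sqrt{M/T}.\qquad\blacksquare$$

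**Theorem III.1.** *The output $\bar x$ of GAME is $T$-sparse, lies in $\Delta(\tau)$, and satisfies $R(\bar x)\le R(x)+G\sqrt{M/T}$ for every $x\in\Delta(\tau)$.*

*Proof:* Each $x^t$ is $1$-sparse and minimizes $\langle P^t,\Phi x-y\rangle$ over $\Delta(\tau)$. Thus $\langle P^t,r^t\rangle\le\langle P^t,\Phi x-y\rangle\le R(x)$, and Lemma III.1 applies. ∎

## IV. STABILITY OF EXPANDER-BASED MEASUREMENTS

**Definition IV.1.** Consider a simple bipartite graph with $N$ left nodes, each of degree $d$, and $M$ right nodes. Write $\Gamma(W)$ for the neighborhood of a set $W$ of left nodes. The graph is a *$(2k,\epsilon,d)$-expander* if $|\Gamma(W)|\ge(1-\epsilon)d|W|$ whenever $|W|\le2k$.

From now on $\Phi=A/d$, where $A$ is the adjacency matrix of such a graph and $0\le\epsilon<1/4$. The columns of $\Phi$ have norm one, so $\|\Phi z\|\le\|z\|$ for all $z$.

**Theorem IV.1.** *Every $2k$-sparse $z$ satisfies $\|\Phi z\|\ge(1-2\epsilon)\|z\|$.*

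*Proof:* For a right node $j$, let $m_j$ be the largest $|z_i|$ among its neighbors $i\sim j$, or zero if it has none. Applying expansion to the level sets of $z$ gives
$$\sum_jm_j=\int_0^\infty\big|\Gamma(\{i:|z_i|>u\})\big|\,du\ge(1-\epsilon)d\|z\|.$$
Now sum the inequalities $|(Az)_j|\ge2m_j-\sum_{i\sim j}|z_i|$ over $j$ and divide by $d$. ∎

The next theorem is the main step.

**Theorem IV.2.** *If $x^*$ is $k$-sparse, then every $x\in\mathbb R^N$ satisfies*
$$(1-4\epsilon)\|x-x^*\|\le\|x\|-\|x^*\|+2\|\Phi(x-x^*)\|.$$

*Proof:* Let $S$ be the support of $x^*$. The claim is trivial if $S$ is empty. Otherwise start from $W=S$. As long as some left node outside $W$ has more than $2\epsilon d$ neighbors in $\Gamma(W)$, add one such node to $W$.

Each addition brings fewer than $(1-2\epsilon)d$ new neighbors. After $|S|$ additions we would have $|W|=2|S|\le2k$ and
$$|\Gamma(W)|<d|S|+(1-2\epsilon)d|S|=(1-\epsilon)d|W|,$$
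contrary to expansion. So the process stops with $|W|<2k$, and each column of $\Phi$ outside $W$ then has weight at most $2\epsilon$ on the rows $\Gamma(W)$.

Put $z=x-x^*$. The rows $\Gamma(W)$ carry all of $\Phi z_W$. Keeping only these rows and using Theorem IV.1, we get
$$\|\Phi z\|\ge(1-2\epsilon)\|z_W\|-2\epsilon\|z_{W^c}\|=\|z_W\|-2\epsilon\|z\|.$$
Since $x^*$ is supported in $W$, we also have
$$\|x\|-\|x^*\|\ge\|z_{W^c}\|-\|z_W\|=\|z\|-2\|z_W\|.$$
Add twice the first inequality to the second. ∎

## V. THE EXPANDER-BASED GAME ALGORITHM

Let $y=\Phi x^*+\mu$ with $x^*$ $k$-sparse, and put $s=\|x^*\|$. The algorithm is given a number $\nu>0$ with $\|\mu\|\le\nu$. In [1], $\nu=\|\mu\|$. Algorithm 2 searches for the unknown radius $s$ by bisection. Its accuracy parameter $\gamma$ is called $\varepsilon$ in [1].

> **Algorithm 2: e-GAME [1]**
>
> **Inputs:** $\Phi$, $y$, $k$, $\epsilon$, $\nu$, and $\gamma,\delta>0$.
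>
> 1. Set $U=(\|y\|+\nu)/(1-2\epsilon)$, $[\mathrm{Lo},\mathrm{Up}]=[0,U]$ and $\Theta=\max\{1,\lceil\log_2(2/\delta)\rceil\}$. For $\ell=1,\dots,\Theta$, do steps 2 and 3.
> 2. Let $\hat x^\ell$ be the output of GAME with radius $\tau^\ell=(\mathrm{Lo}+\mathrm{Up})/2$, $G=\tau^\ell+\|y\|$, $T=\lceil MG^2/(\gamma\nu)^2\rceil$ and $\eta=\sqrt{M/T}/G$.
> 3. If $R(\hat x^\ell)\le(1+\gamma)\nu$, *accept* the radius and set $\mathrm{Up}=\tau^\ell$. Otherwise set $\mathrm{Lo}=\tau^\ell$.
> 4. Output a vector $\hat x$ minimizing $R$ among $\mathcal H_k(\hat x^1),\dots,\mathcal H_k(\hat x^\Theta)$.

We have taken the obvious bound for $G$. The iteration count printed in [1] corresponds to $G=\tau^\ell$, and Remark V.1 shows that it works too.

The preceding sections give three facts. By Theorem IV.1 and $\|y\|\le s+\nu$,
$$s\le U\le\frac{s+2\nu}{1-2\epsilon}.\tag{3}$$
By Theorem IV.2, every $x$ satisfies
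$$(1-4\epsilon)\|x-x^*\|\le\|x\|-s+2R(x)+2\nu.\tag{4}$$
Finally, $\Delta(\tau^\ell)$ contains a multiple of $x^*$ at distance $(s-\tau^\ell)_+$ from $x^*$. Comparing with it in Theorem III.1 gives
$$\|\hat x^\ell\|\le\tau^\ell,\qquad R(\hat x^\ell)\le(1+\gamma)\nu+(s-\tau^\ell)_+.\tag{5}$$

**Theorem V.1.** *Let $C=2(2+\gamma)/(1-4\epsilon)$. The estimates computed by e-GAME satisfy (C1) or (C2):*

- *(C1) $\|\hat x^\ell-x^*\|\le C\nu$ for some $\ell$.*
- *(C2) $\|\hat x^\Theta-x^*\|\le C\nu+\delta s/(1-4\epsilon)$.*

*Proof:* If $U>2s$, then (3) gives $U<4\nu/(1-4\epsilon)$. Thus $\|\hat x^1-x^*\|\le U/2+s<U<C\nu$, which is (C1). Assume therefore that $U\le2s$.

*Case 1: some radius $\tau^\ell\le s$ is accepted.* Then $\|\hat x^\ell\|\le s$ and $R(\hat x^\ell)\le(1+\gamma)\nu$, so (4) gives (C1).

*Case 2: no such radius is accepted.* By (5), every radius above $s$ is accepted. The algorithm is therefore an exact binary search for $s$, and its last radius $\tau=\tau^\Theta$ satisfies $|\tau-s|\le2^{-\Theta}U\le\delta s$. Substituting (5) into (4) gives
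$$(1-4\epsilon)\|\hat x^\Theta-x^*\|\le(\tau-s)+2(s-\tau)_++2(2+\gamma)\nu=|\tau-s|+2(2+\gamma)\nu,$$
which yields (C2). ∎

By (1), every vector $b$ satisfies
$$R(\mathcal H_k(b))\le\nu+2\|b-x^*\|.\tag{6}$$
This turns (C1) and (C2) into the two residual bounds of [1, Theorem V.1]. The denominators there equal $1-6\epsilon$ and $(1-6\epsilon)/(1-2\epsilon)$. Both are replaced by $1-4\epsilon$, which is at least as large. The recovery theorem follows.

**Corollary V.1.** *Let $\Phi$ be the normalized adjacency matrix of a $(2k,\epsilon,d)$-expander with $\epsilon<1/4$. Let $y=\Phi x^*+\mu$, where $x^*$ is $k$-sparse and $\|\mu\|\le\nu$. Fix $\gamma>0$ and take $\delta=\nu/U$. Then e-GAME returns a $k$-sparse $\hat x$ with*
$$\|\hat x-x^*\|\le\frac{4(3+\gamma)}{(1-2\epsilon)(1-4\epsilon)}\,\nu$$
*in time $O(MNd\,\sigma^2\log\sigma)$, where $\sigma=\max\{2,\|x^*\|/\nu\}$.*

*Proof:* Since $\delta s\le\nu$, Theorem V.1 gives an $\ell$ with $\|\hat x^\ell-x^*\|\le(5+2\gamma)\nu/(1-4\epsilon)$. The vector $\hat x-x^*$ is $2k$-sparse. By Theorem IV.1, the choice of $\hat x$, and (6),
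$$(1-2\epsilon)\|\hat x-x^*\|\le R(\hat x)+\nu\le2\nu+2\|\hat x^\ell-x^*\|\le\frac{4(3+\gamma)}{1-4\epsilon}\,\nu.$$

By (3), $G\le2U=O(\sigma\nu)$. Hence there are $O(\log\sigma)$ calls to GAME, each with $O(M\sigma^2)$ iterations. An iteration costs $O(Nd)$ operations, as does thresholding an estimate and computing its residual. ∎

Take $\nu=\|\mu\|$ and $d=O(\log(N/k))$, as in [1], and put $\mathrm{SNR}_1=\|x^*\|/\|\mu\|$. The error is then $O(\|\mu\|)$, and for $\mathrm{SNR}_1\ge2$ the time is
$$O\big(MN\log(N/k)\,\mathrm{SNR}_1^2\log\mathrm{SNR}_1\big).$$
This is [1, Corollary V.1]. The choice $\delta=1/\mathrm{SNR}_1$ made there also satisfies $\delta s\le\nu$, so the same proof covers it.

The proof is complete. The two remarks below are not needed for it.

**Remark V.1 (the iteration count of [1]).** For $\gamma\le1$, equation (9) of [1] prescribes $M(\tau/\gamma\nu)^2$ iterations at radius $\tau$. This amounts to putting $G=\tau$ in step 2. Our results hold for that choice as well, by a sharper form of (2).

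Let $D^t=P^{t+1}-P^t$. Clipping is the Euclidean projection onto a convex set containing $P$, so it lowers the squared distance to $P$ by at least $\|\eta r^t-D^t\|_2^2$. The term $\eta^2G^2$ in (2) can thus be replaced by
$$2\eta\langle D^t,r^t\rangle-\|D^t\|_2^2\le\eta^2\|\Phi x^t\|_2^2-2\eta\langle D^t,y\rangle.$$
Here $\|\Phi x^t\|_2^2\le\tau^2/d$ and $\sum_tD^t=P^{T+1}\in[-1,1]^M$. The additive error in Theorem III.1 is therefore at most
$$\Big(\frac12+\frac1{2d}\Big)\gamma\nu+\frac{\|y\|}T.$$

The residual bound in (5) was used only in Case 2. There the first radius $U/2\le s$ is rejected, so all radii satisfy $\tau\ge U/2\ge\sqrt{\nu\|y\|}$. Hence $\|y\|/T\le\gamma\nu/M$. Since $M<N$, two left nodes share a neighbor, so $2d-1\ge2(1-\epsilon)d$ and $M\ge d\ge3$. The error is thus at most $(\frac12+\frac16+\frac13)\gamma\nu=\gamma\nu$, as (5) requires.

**Remark V.2 (removing the bisection).** Inequality (4) suggests minimizing $R(x)+\|x\|/2$ directly. This is the least absolute deviation LASSO, whose minimizers Petersen and Jung [12] analyze for expanders.

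Run GAME once, with $\tau=U$, $G=U+\|y\|$ and $T=\lceil MG^2/\nu^2\rceil$, but play $x^t=0$ whenever $\|\xi^t\|_\infty\le1/2$. Then $x^t$ minimizes $\langle P^t,\Phi x-y\rangle+\|x\|/2$ over $\Delta(U)$, which contains $x^*$. Hence
$$\langle P^t,r^t\rangle+\|x^t\|/2\le\nu+s/2.$$
Averaging and applying Lemma III.1 gives $R(\bar x)+\|\bar x\|/2\le2\nu+s/2$. By (4) and (1),
$$\|\mathcal H_k(\bar x)-x^*\|\le\frac{12\,\nu}{1-4\epsilon}.$$
This variant needs no case analysis and runs in time $O(MNd\,\sigma^2)$.

## VI. CONCLUSIONS

The e-GAME guarantee follows from a telescoping sum, a level-set count and a greedy enlargement of the support. The enlargement replaces the block decomposition of earlier proofs and extends the guarantee to all $\epsilon<1/4$. The resulting inequality also shows that a single run of a slightly modified game suffices, which saves the logarithmic factor due to bisection.
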